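# Sharp Generalization Bounds and Exact Learning Rates for Linear Programming Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case learning rates of linear programming (LP) machines and show that they are polynomially slower than those of Support Vector (SV) machines. For every bounded Mercer kernel, expansions in the training patterns with coefficients of $\ell_1$ norm $\Lambda$ generalize like a class of dimension $\Lambda$, rather than $\Lambda^2$. This is optimal, and it fails for indefinite kernels. To come within $\epsilon$ of the best weight vector of length $B$, an LP machine needs $B^2/\epsilon^3$ examples up to logarithmic factors, whereas $B^2/\epsilon^2$ suffice for an SV machine. The lower bound holds for the classification error, even with the regularization constant chosen in hindsight. The gap occurs for the Gaussian kernel on the line, and no even convex penalty on the individual coefficients closes it. More generally, we find the exact exponent for every polynomial eigenvalue decay and every noise exponent.

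## 1 Introduction

Given examples $(x_1,y_1),\dots,(x_m,y_m)$, an LP machine [3, 14] returns

$$f(x)=\sum_{i=1}^m\alpha_ik(x_i,x)+b\tag{1}$$

with coefficients chosen to minimize

$$R_{\rm emp}[f]+C\sum_{i=1}^m|\alpha_i|.\tag{2}$$

An SV machine uses the same expansion but penalizes the squared norm in feature space. Smola, Williamson and Schölkopf [14] asked why LP machines generalize competitively. For kernels with uniformly bounded eigenfunctions they showed that the operator describing the data in feature space enters the entropy numbers twice. They left open how the two machines compare, since a smaller class may also fit the data less well.

The general bounds for convex combinations [2, 8, 12] assign capacity $\Lambda^2$ to the constraint $\|\alpha\|_1\le\Lambda$. Better bounds are known for smooth kernels [13, 14]. The closest work on the comparison is by Wu and Zhou [19], who obtained upper bounds for LP classifiers by inserting the SV solution into (2). Srebro [15] showed that passing from a feature space norm to a coefficient norm can square the margin. For a general Mercer kernel these arguments require $B^4/\epsilon^4$ examples. To our knowledge, neither the true rate nor a polynomial loss relative to SV classifiers has been established.

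We settle both points. Section 2 collects the tools. Section 3 shows that the capacity of (1) is linear in $\Lambda$ for every Mercer kernel. Section 4 states the main result, Theorem 7, and proves its upper bounds. Section 5 gives the matching lower bound, and Section 6 treats weight decay and other penalties.

## 2 Basic Tools

By a Mercer kernel we mean a measurable positive semidefinite kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. The examples are drawn independently from a distribution $P$. We write $A\lesssim A'$ if $A\le cA'$ for a constant $c$. Constants are absolute, except that they may depend on the decay parameter $p$ of Section 4.

Let $\mathcal N(t,V,\ell_q)$ be the number of $\ell_q$ balls of radius $t$ needed to cover $V$. For an operator $S$, let $e_n(S)$ be the infimum of the radii at which $2^n$ balls cover the image of the unit ball. Then $e_{2n}(ST)\le e_n(S)e_n(T)$.

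**Proposition 1 (Maurey–Carl [6, 7])** *Let $H$ be a Hilbert space and $1\le n\le m$. Every operator $S:\ell_1^m\to H$ and every operator $S:H\to\ell_\infty^m$ satisfies*

$$e_n(S)\lesssim\|S\|\sqrt{n^{-1}\ln(1+m/n)}.$$

Next come the volume bound, Maurey's bound and Sudakov's bound, see [18].

**Proposition 2 (Euclidean covers)** *The quantity $\ln\mathcal N(t,V,\ell_2)$ is at most*

1. *$n\ln(1+2D/t)$ if $V$ is an $n$-dimensional ball of radius $D$;*
2. *$(1+D^2/t^2)\ln(2M+1)$ if $V$ is the absolute convex hull of $M$ vectors of length at most $D$;*
3. *$cD^2/t^2$ if $V$ is an ellipsoid whose squared semiaxes sum to $D^2$.*

We also need two forms of chaining in which the bound shrinks with $\|v\|_1$.

**Proposition 3 (Localized chaining)** *Let $m\ge2$, $V\subset[-6,6]^m$, $L\ge\ln(2m)$ and $n\ge1$. Let $\sigma$ be a vector of independent random signs. Each conclusion below holds for all $v\in V$ simultaneously, with probability at least $1-ce^{-2L}$.*

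*(a) If $\ln\mathcal N(t,V,\ell_\infty)\le Ln/t$ for $1/m\le t\le1$, then*

$$\langle\sigma,v\rangle\lesssim\sqrt{L^3n\|v\|_1}+1.$$

*(b) If $\ln\mathcal N(t,V,\ell_2)\le L(n+D^2/t^2)$ for $t\ge1/m$, then*

$$\langle\sigma,v\rangle\lesssim\sqrt{Ln\|v\|_1}+L^{3/2}D+1.$$

**Proof** Put $t_l=2^l/m$ for $l\ge0$. We choose approximations $v^l$ that vanish after $O(L)$ levels and satisfy $\|v-v^0\|_1\le2$. Suppose the increment $w^l=v^l-v^{l+1}$ takes at most $M_l$ values as $v$ ranges over $V$. By Hoeffding's inequality and a union bound, with probability at least $1-cLe^{-3L}$ all increments satisfy

$$\langle\sigma,w^l\rangle\le\|w^l\|_2\sqrt{2(\ln M_l+3L)}.\tag{3}$$

For (a), set $v^l=0$ if $t_l>1$. Otherwise take the nearest point of a minimal $t_l$-cover and move each coordinate towards zero by $t_l$, stopping at zero. Then $|v_i^l|\le|v_i|$ and $|v_i^l-v_i|\le6t_l$, so $\|w^l\|_2^2\lesssim t_l\|v\|_1$. Since $\ln M_l\le2Ln/t_l$, each level contributes $O(\sqrt{Ln\|v\|_1})$ in (3).

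For (b), set $v^l=0$ if $\|v\|_2\le t_l$, and otherwise take the nearest point of a minimal $t_l$-cover. Only levels with $t_l<\|v\|_2$ contribute. For these $\|w^l\|_2\le3t_l$, so (3) is $O(t_l\sqrt{Ln}+D\sqrt L)$. Sum over $l$ and use $\|v\|_2^2\le6\|v\|_1$. ∎

## 3 A Bound Linear in the Coefficients

The double appearance of one operator, observed in [14], has a counterpart that needs no assumption on the eigenfunctions. When the centres are also the evaluation points, Proposition 1 applies to both factors of the Gram matrix. Positivity yields a related gain for kernel coresets [11].

**Proposition 4 (Covering numbers of Gram matrices)** *Let $K$ be a positive semidefinite $m\times m$ matrix with diagonal entries at most $1$. For $0<t\le1$,*

$$\ln\mathcal N\big(t,\{K\alpha:\|\alpha\|_1\le1\},\ell_\infty\big)\lesssim t^{-1}\ln(2+mt).\tag{4}$$

**Proof** Write $K=\Phi^*\Phi$ with $\Phi:\ell_1^m\to\ell_2$ of norm at most $1$. Proposition 1 gives $e_{2n}(K)\le cn^{-1}\ln(1+m/n)$ for $n\le m$. Take $n=\lceil c't^{-1}\ln(2+mt)\rceil$ with $c'$ large. If $n\le m$, this proves (4).

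If $n>m$, start from a cover by $4^m$ cubes of radius $c/m$. Subdivide each into at most $(1+c/(mt))^m\le e^{c/t}$ cubes of radius $t$. ∎

Let $\mathcal F_\Lambda$ be the sample dependent class of functions (1) with $\|\alpha\|_1\le\Lambda$ and $b\in\mathbb R$. For labels $\pm1$, let $\operatorname{err}[f]=P\{\operatorname{sgn}f(x)\ne y\}$, with $\operatorname{sgn}0=1$. Let $\widehat{\operatorname{err}}[f]$ be the fraction of examples with $y_if(x_i)<1$.

**Theorem 5 (Margin bound for kernel expansions)** *Let $k$ be a Mercer kernel, $\Lambda\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F_\Lambda$ satisfies*

$$\operatorname{err}[f]\le\widehat{\operatorname{err}}[f]+c\Big(\sqrt{\widehat{\operatorname{err}}[f]\,\Gamma}+\Gamma\Big),\qquad\Gamma=\frac{\Lambda\ln(2+m/\Lambda)+\ln(1/\delta)}{m}.\tag{5}$$

**Proof** Draw a second sample of size $m$. As in [5], enlarge the class by allowing all $2m$ patterns as centres. The enlarged class is invariant under swapping examples $i$ and $m+i$. Restricting to $|b|\le\Lambda+1$ loses no pattern of errors or margin errors. By Proposition 4, the vectors of function values then have a $1/3$-cover in $\ell_\infty^{2m}$ whose cardinality has logarithm $O(\Lambda\ln(2+m/\Lambda))$.

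For an element $w$ of the cover, let $A$ and $A'$ be the fractions of the first and second sample with $y_iw_i\le1/2$. Under random swaps, Hoeffding's inequality gives $A'-A\le\sqrt{2(A+A')s/m}$ with probability at least $1-e^{-s}$. Hence, with probability at least $1-\delta/2$, all $w$ satisfy $A'\le A+c(\sqrt{A\Gamma}+\Gamma)$.

If $w$ approximates $f$, then $A\le\widehat{\operatorname{err}}[f]$, and $A'$ is at least the error rate of $f$ on the second sample. For any $f$ chosen from the first sample, that rate is at least $\operatorname{err}[f]-1/m$ with conditional probability at least $1/2$. So (5), with a larger $c$, fails with probability at most $\delta$. ∎

This explains why LP machines are competitive on separable data. The hard margin SV solution $h+b$ satisfies $\|\alpha\|_1=\|h\|_{\mathcal H}^2$ by its optimality conditions. Thus, if $P$ is separable with margin $1/B$ in feature space, the hard margin LP machine has $\|\alpha\|_1\le B^2$ and error $O(B^2\ln(2+m/B^2)/m)$. The general bounds for convex combinations give $B^4$ in place of $B^2$.

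**Proposition 6 (Optimality, and the role of positivity)** *Let $\Lambda\ge3$. In each of the following cases there are a kernel and a distribution such that, with probability at least $1/10$, some $f\in\mathcal F_\Lambda$ has $\widehat{\operatorname{err}}[f]=0$ and the stated error.*

*(a) If $m/\Lambda$ is large enough: a Mercer kernel, with $\operatorname{err}[f]\gtrsim\Lambda\ln(m/\Lambda)/m$.*

*(b) If $m/\Lambda^2$ is large enough: a symmetric kernel bounded by $1$ in modulus, with $\operatorname{err}[f]\gtrsim\Lambda^2/m$.*

**Proof** All labels are $+1$.

Part (a) is a coupon collector argument, cf. [1]. Take the linear kernel and the uniform distribution on $\pm e_1,\dots,\pm e_N$, where the $e_j$ are orthonormal and $N=\lceil4m/\ln(m/\Lambda)\rceil$. Let $S$ count the indices $j$ for which $-e_j$ is sampled and $e_j$ is not. Each index has this property with probability at least $\frac12(\Lambda/m)^{1/4}$, so $\mathbf ES\ge10\sqrt{m\Lambda}$.

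Changing one example changes $S$ by at most $2$, so $\operatorname{Var}S\le2m$. Hence $S\ge\Lambda$ with probability at least $1/2$. Take $f=1+2\sum_jk(-e_j,\cdot)$, summed over $\lfloor\Lambda/2\rfloor$ of these indices.

For (b), let $N=\lfloor\Lambda^2/8\rfloor$. The patterns are the indices $1,\dots,N$, each of mass $1/m$, and the vectors $s\in\{\pm1\}^N$, which share the remaining mass equally. Put $k(s,j)=k(j,s)=s_j$, and $k=0$ otherwise. With probability at least $1/7$, at least $N/8$ indices are not sampled. Let $w\in\mathbb R^N$ equal $-2$ at the unsampled indices and $0$ elsewhere.

Let $A$ have the $m'$ sampled sign vectors as columns. With probability close to one, $AA^\top\succeq(m'/2)I$ by [18, Theorem 4.6.1]. Then $\alpha=A^\top(AA^\top)^{-1}w$ satisfies $A\alpha=w$ and $\|\alpha\|_1\le\sqrt2\|w\|_2\le\Lambda$. Take $b=1$. ∎

Under the assumptions of [14] the signs of the eigenvalues play no role. For general bounded kernels, positivity makes the difference between $\Lambda$ and $\Lambda^2$.

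## 4 Exact Learning Rates

Let $y\in[-1,1]$, and let the loss $\ell(y,\cdot)$ be nonnegative, convex and $1$-Lipschitz, with $\ell(y,y)=0$. This covers the hinge loss for labels $\pm1$, and the absolute and insensitive losses for regression. Clipping $f$ to $[-1,1]$ gives a function $\bar f$ whose loss is no larger.

Let $f^*$ minimize the expected risk $R$, with $|f^*|\le1$, and put $\mathcal E[f]=R[f]-R[f^*]$. For the hinge loss, $\operatorname{err}[f]-\operatorname{err}[f^*]\le\mathcal E[\bar f]$ by [20]. The SV machine minimizes $R_{\rm emp}[h+b]+\gamma\|h\|_{\mathcal H}^2$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the integral operator of $k$ for the distribution of the patterns. For $0<p\le1$ and $0\le\theta\le1$ we consider the conditions

$$\lambda_j\le j^{-1/p}\ \text{ for all }j,\qquad\mathbf E|f(x)-f^*(x)|\le8\,\mathcal E[f]^\theta\ \text{ whenever }|f|\le1.\tag{6}$$

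For the hinge loss the second is a form of Tsybakov's noise condition [17]. Both hold automatically when $p=1$ and $\theta=0$. Define

$$d_{\rm LP}=\min\left\{\frac{B^2}{\epsilon},\ \Big(\frac{B^4}{\epsilon^{2+\theta}}\Big)^{\frac p{1+p}},\ \Big(\frac{B^2}{\epsilon^2}\Big)^p\right\},\qquad d_{\rm SV}=\Big(\frac{B^2}{\epsilon^\theta}\Big)^p.\tag{7}$$

**Theorem 7 (Sample complexity of LP machines)** *There are $c_0,c_1,\epsilon_0>0$, depending only on $p$, such that the following holds for $B\ge3$, $0<\epsilon\le\epsilon_0$ and $L=\ln(2mB^2/\epsilon^2)$.*

*(a) Let a Mercer kernel and a distribution satisfy (6), and let $m\ge c_1L^4\epsilon^{\theta-2}d_{\rm LP}$. The LP machine with $C=\epsilon^2/B^2$ returns $f$ with*

$$\mathbf E\,\mathcal E[\bar f]\le(1+\theta)\inf_{\|h\|_{\mathcal H}\le B,\ b\in\mathbb R}\mathcal E[h+b]+8\epsilon.\tag{8}$$

*(b) Under (6), the SV machine with $\gamma=\epsilon/B^2$ satisfies (8) once $m\ge c_1L^3\epsilon^{\theta-2}d_{\rm SV}$.*

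*(c) Take the hinge loss and the linear kernel on the unit ball of $\ell_2$. Let $\epsilon^{\theta-2}\le m\le c_0\epsilon^{\theta-2}d_{\rm LP}$. There is a distribution satisfying (6), with $f^*=h+1$ on its support and $\|h\|_{\mathcal H}\le B$, such that*

$$\mathbf E\inf_f\big(\operatorname{err}[f]-\operatorname{err}[f^*]\big)\ge c_0\epsilon.\tag{9}$$

*The infimum runs over all minimizers of (2), for all $C\ge0$.*

Part (b) is essentially known [4, 16] and is included for comparison. For fixed $B$, the worst-case rate of LP classifiers is therefore, up to logarithmic factors,

$$m^{-1/(2-\theta+s)},\qquad s=\min\Big\{1,\ \frac{p(2+\theta)}{1+p},\ 2p\Big\}.$$

SV machines attain the same expression with $p\theta$ in place of $s$. We have $s>p\theta$ unless $p=\theta=1$.

| $(p,\theta)$ | $(1,0)$ | $(\frac12,0)$ | $(\frac12,1)$ | $(\frac14,1)$ |
|---|---|---|---|---|
| SV machine | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-2/3}$ | $m^{-4/5}$ |
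| LP machine | $m^{-1/3}$ | $m^{-3/8}$ | $m^{-1/2}$ | $m^{-2/3}$ |

The upper bound rests on an inequality valid for any spectrum. Put $g_f(x,y)=\ell(y,\bar f(x))-\ell(y,f^*(x))$, so that $|g_f|\le|\bar f-f^*|\le2$. Write $P_m$ for the sample mean, and let $\mathcal D(\tau)=\sum_j\min\{1,\lambda_j/\tau\}$.

**Proposition 8 (Penalized uniform convergence)** *Let $m\ge2$, $0<\eta,C\le1$, $L=\ln(2m/C)$, and*

$$\Delta=\mathbf E\sup_{\alpha,b}\big\{Pg_f-P_mg_f-\eta P|g_f|-C\|\alpha\|_1\big\},$$

*with $f$ given by (1). For a sufficiently large absolute constant $c_2$:*

*(a) If $C\ge c_2L^3/(\eta m)$, then $\Delta\le C$.*

*(b) In all cases, with $\tau=\max\{C,mC^2\}/(c_2L^3)$,*

$$\Delta\le C+\frac{c_2L\,(1+\mathcal D(\tau))}{\eta m}.$$

**Proof** We symmetrize while keeping a negative term, as in [9]. By Jensen's inequality we may replace $P$ by the mean $P_m'$ over a second sample. We then allow all $2m$ patterns as centres. With $\psi(t)=t-\eta|t|/2$,

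$$P_m'g-P_mg-\eta P_m'|g|=(P_m'-P_m)\psi(g)-\tfrac\eta2(P_m'+P_m)|g|.$$

Let $g_i$ be the value of $g_f$ at example $i$, and put $v_i=\psi(g_{m+i})-\psi(g_i)$. Then $|v_i|\le\frac32(|g_i|+|g_{m+i}|)\le6$. Random swaps give

$$\Delta\le\mathbf E\sup_{\alpha,b}\{Z(v)-C\|\alpha\|_1\},\qquad Z(v)=\frac1m\Big(\langle\sigma,v\rangle-\frac\eta3\|v\|_1\Big).\tag{10}$$

Condition on the double sample, with Gram matrix $K$. Since $Z\le6$, only $\|\alpha\|_1\le6/C$ matters. Assign to each such $\alpha$ the least $\Lambda\in\{1,2,4,\dots\}$ with $\|\alpha\|_1\le\Lambda$. There are $O(L)$ possible values, and

$$C\Lambda/2-C\|\alpha\|_1\le C/2.\tag{11}$$

Because of clipping we may assume $|b|\le\Lambda+1$. The map from $K\alpha+b\mathbf 1$ to $v$ is $3$-Lipschitz in both $\ell_\infty$ and $\ell_2$. We apply Proposition 3 once for each $\Lambda$. The exceptional events contribute $O(1/m)$ to (10).

For (a), Proposition 4 verifies the hypothesis of Proposition 3(a) with $n\lesssim\Lambda$. Maximizing over $\|v\|_1$ gives $Z(v)\lesssim L^3\Lambda/(\eta m)$. For large $c_2$ this is at most $C\Lambda/2$, and the $O(1/m)$ term is at most $C/2$. Now use (11).

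For (b), split $K=K_0+K_1$ spectrally, where $K_0$ carries the $\hat n$ eigenvalues exceeding $2m\tau$. The vectors $K_0\alpha+b\mathbf 1$ lie in a ball of radius $\sqrt{2m}(2\Lambda+1)$ and dimension at most $\hat n+1$. Since $K_1^2\preceq2m\tau K$ and $\|K_1\|\le2m\tau$, each column of $K_1$ has length at most

$$\min\{\sqrt{2m\tau},\,2m\tau\}\le2mC/\sqrt{c_2L^3}.$$

By Proposition 2, the hypothesis of Proposition 3(b) holds with $n\lesssim\hat n+1$ and $D\lesssim\Lambda mC/\sqrt{c_2L^3}$. For large $c_2$ we obtain

$$Z(v)\le\frac{cL(\hat n+1)}{\eta m}+\frac{C\Lambda}2.$$

It remains to bound $\mathbf E\hat n$. Let $\hat\Sigma$ be the uncentred covariance operator of the double sample in $\mathcal H$. Its nonzero eigenvalues $\hat\lambda_j$ are those of $K/(2m)$, and $\mathbf E\hat\Sigma$ has eigenvalues $\lambda_j$. Let $\Pi$ project onto the eigenvectors of $\mathbf E\hat\Sigma$ with $\lambda_j>\tau$. By Ky Fan's principle,

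$$\hat n\le\hat{\mathcal D}:=\sum_j\min\{1,\hat\lambda_j/\tau\}\le\operatorname{rank}\Pi+\tau^{-1}\operatorname{tr}\big((I-\Pi)\hat\Sigma\big).$$

The right side has mean $\mathcal D(\tau)$. ∎

**Proof of Theorem 7(a) and (b)** Put $\eta=\epsilon^{1-\theta}/16$ and $n=m\epsilon^{2-\theta}$, so that $\eta m=n/(16\epsilon)$. Condition (6) gives $\mathcal D(\tau)\lesssim\tau^{-p}$. For $p=1$ this follows from $\sum_j\lambda_j\le1$.

In (a) we have $n\ge c_1L^4d_{\rm LP}$, and we claim that $\Delta\le2\epsilon$. If the first term in (7) is the minimum, then $C\eta m\ge c_1L^4/16$ and Proposition 8(a) applies. If the second is the minimum, then $(mC^2)^{-p}=n^{-p}d_{\rm LP}^{1+p}\le d_{\rm LP}$. If the third is, then $C^{-p}=d_{\rm LP}$. In the last two cases $\mathcal D(\tau)\lesssim L^3d_{\rm LP}$, and Proposition 8(b) proves the claim.

Following [19], we now compare with an SV solution. Fix $f_0=h_0+b_0$ with $\|h_0\|_{\mathcal H}\le B$. Let $h$ minimize $R_{\rm emp}[h+b_0]+\gamma\|h\|_{\mathcal H}^2$, where $\gamma=\epsilon/B^2$. Since the loss is $1$-Lipschitz, the optimality condition expresses $h$ as a kernel expansion with coefficients at most $1/(2\gamma m)$ in modulus. The LP solution therefore satisfies

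$$R_{\rm emp}[f]+C\|\alpha\|_1\le R_{\rm emp}[f_0]+\gamma B^2+\frac C{2\gamma}=R_{\rm emp}[f_0]+\tfrac32\epsilon.\tag{12}$$

By (6) and Young's inequality,

$$\eta P|g_f|\le\tfrac12\epsilon^{1-\theta}\mathcal E[\bar f]^\theta\le\tfrac\theta2\mathcal E[\bar f]+\tfrac\epsilon2.$$

Together with (12) and $\Delta\le2\epsilon$, this gives $(1-\theta/2)\,\mathbf E\,\mathcal E[\bar f]\le\mathcal E[f_0]+4\epsilon$, and (8) follows.

For (b), repeat the proof of Proposition 8(b) with the penalty $\gamma\|h\|_{\mathcal H}^2$, the classes $\|h\|_{\mathcal H}\le\Lambda$, and $\tau=\gamma/\eta$. The part belonging to $K_1$ is now an ellipsoid whose squared semiaxes sum to $\Lambda^2\operatorname{tr}K_1\le2m\tau\hat{\mathcal D}\Lambda^2$. Propositions 2 and 3(b) give

$$Z(v)\le\frac{cL(1+\hat{\mathcal D})}{\eta m}+c\Lambda\sqrt{\frac{L^3\tau\hat{\mathcal D}}m}\le\frac{\gamma\Lambda^2}4+\frac{c'L^3(1+\hat{\mathcal D})}{\eta m}.$$

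Here $\Lambda^2/4\le\|h\|_{\mathcal H}^2+1$ and $\mathcal D(\tau)\lesssim d_{\rm SV}$, so the corresponding $\Delta$ is at most $2\epsilon$. The SV objective is at most $R_{\rm emp}[f_0]+\epsilon$, and we conclude as before. ∎

## 5 The Matching Lower Bound

We combine two tasks in orthogonal subspaces. One is solved by a short weight vector that needs large coefficients, so it requires small $C$. The other contains noise that can be fitted with small coefficients, so it requires large $C$.

**Proof of Theorem 7(c)** *The distribution.* Let $n=m\epsilon^{2-\theta}$, so that $1\le n\le c_0d_{\rm LP}$. Put

$$J=\lfloor n\rfloor,\quad\mu=\frac{\epsilon^\theta}{100n},\quad\kappa=\frac{\epsilon^{1-\theta}}2,\quad a=\frac3B,\quad\beta=\frac{(J+2)^{-1/p}}2,$$

$$\xi=\min\{1,\beta/\mu\}^{1/2},\qquad\zeta=\min\{1,m\beta\}^{1/2}.$$

Let $\rho\le\epsilon/100$ be a small constant multiple of $\epsilon$, fixed below. With orthonormal vectors $e,e',e_1,\dots,e_J$, define $P$ as follows.

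| pattern | mass | $P(y=1\mid x)$ |
|---|---|---|
| $r=ae$ | $\rho$ | $0$ |
| $u=a\epsilon(e+e')$ | $1/100$ | $3/4$ |
| $s_j=\xi e_j$, $j\le J$ | $\mu$ | $(1+\kappa)/2$ |
| $z_j=-\zeta e_j$, $j\le J$ | $1/m$ | $1$ |
| $0$ | the rest, at least $0.96$ | $3/4$ |

The Bayes rule is $-1$ at $r$ and $+1$ elsewhere. On the support it equals $1+\langle\frac{2B}3(e'-e),x\rangle$, whose weight vector is shorter than $B$.

The covariance operator has $J$ eigenvalues equal to $\mu\xi^2+\zeta^2/m\le(J+2)^{-1/p}$. Its other two nonzero eigenvalues are at most $\epsilon$. So the eigenvalue condition holds if $\epsilon_0\le2^{-1/p}$.

For $|f|\le1$, the excess hinge risk is the mean of $|2P(y=1\mid x)-1|\,|f-f^*|$. Hence the patterns $s_j$ contribute at most

$$\min\{2J\mu,\mathcal E[f]/\kappa\}\le(2J\mu)^{1-\theta}(\mathcal E[f]/\kappa)^\theta\le2\,\mathcal E[f]^\theta$$

to $\mathbf E|f-f^*|$. The other patterns contribute at most $2\,\mathcal E[f]\le4\,\mathcal E[f]^\theta$. This verifies (6).

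*The events.* Let $n^\pm(x)$ count the examples $(x,\pm1)$. Let $E_j$ be the event that $z_j$ is sampled and

$$n^-(s_j)-n^+(s_j)\ge\sqrt{m\mu}.\tag{13}$$

We claim that $E_j$ has probability at least an absolute constant $c_*>0$. With probability at least $1/3$, the pattern $z_j$ occurs exactly once. Given this, the left side of (13) is a sum of independent variables in $\{-1,0,1\}$. Its mean is $-m\mu\kappa=-\sqrt{m\mu}/20$ and its variance is at least $m\mu/2$. If $m\mu$ exceeds a suitable constant, the Berry–Esseen theorem gives the claim. Otherwise $m\mu$ lies between $1/100$ and that constant. Then the event $n^+(s_j)=0$, $n^-(s_j)=\lceil\sqrt{m\mu}\rceil$ has probability bounded away from zero.

Put $\nu(x)=\min\{n^-(x),\,n^+(x)-n^-(x)\}/m$. Changing $f(x)$ from $1$ to $t$ raises $R_{\rm emp}$ by at least $\nu(x)|t-1|$. With $\delta=1/2000$, let $\Omega$ be the event that

- $\nu(0)\ge1/5$ and $\nu(u)\ge1/500$;
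- at most $m/10$ of the sampled patterns differ from $0$;
- $r$ occurs at most $\delta\epsilon m$ times.

Choose $\rho=c_*\delta\epsilon/4$. Since $m\ge1/\epsilon_0$, the inequalities of Markov and Chebyshev show that $\Omega$ fails with probability at most $c_*/2$ when $\epsilon_0$ is small.

Assume $\Omega$, and let $f=\langle w,\cdot\rangle+b$ minimize (2). Replacing $b$ by $1$ would lower the objective by at least $(1/5-1/10)|b-1|$. Hence $b=1$.

*The case $C\ge\epsilon^2/B^2$.* Let $\alpha_u$ be the sum of the coefficients at the copies of $u$. Direct calculation gives

$$\langle w,u\rangle=\epsilon\langle w,r\rangle+a^2\epsilon^2\alpha_u.\tag{14}$$

Set all coefficients at $u$ and $r$ to zero. No other pattern is affected. The empirical risk at $u$ falls by at least $|\langle w,u\rangle|/500$. By (14), the empirical risk at $r$ rises by at most

$$\delta\epsilon|\langle w,r\rangle|\le\delta|\langle w,u\rangle|+9\delta C|\alpha_u|.$$

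Taking the saved penalty into account, the objective falls strictly unless these coefficients were already zero. Thus $f(r)=1$, and the excess error is at least $\rho$.

*The case $C<\epsilon^2/B^2$.* Using $m\mu\ge1/100$, we have

$$\frac{\xi^2\zeta^2\mu}m=\min\{\mu,\beta\}\min\Big\{\frac1m,\beta\Big\}\gtrsim\min\Big\{\frac{\epsilon^2}{n^2},\ \frac{\epsilon^{2-\theta}}{n^{1+1/p}},\ \frac1{n^{2/p}}\Big\}\ge\frac{\epsilon^4}{c_0^2B^4}.$$

The last step uses $n\le c_0d_{\rm LP}$, once for each term of (7). For small $c_0$ it follows that $\xi\zeta\sqrt{\mu/m}>C$.

Suppose $E_j$ holds and $f(s_j)>-1$. Increase a coefficient at $z_j$ by a small $t>0$. This raises $f(z_j)$, lowers $f(s_j)$ by $t\xi\zeta$, and affects no other pattern. By (13) the objective changes by at most $t(C-\xi\zeta\sqrt{\mu/m})<0$, a contradiction. So $s_j$ is misclassified whenever $E_j$ holds, which adds $\mu\kappa$ to the excess error.

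*Conclusion.* We have $J\mu\kappa\ge\epsilon/400$. On $\Omega$, every minimizer for every $C$ therefore has excess error at least

$$\min\{\rho,\epsilon/400\}\cdot\frac1J\sum_j\mathbf 1_{E_j}.$$

Each event $\Omega\cap E_j$ has probability at least $c_*/2$, which proves (9). ∎

For the hinge loss, parts (a) and (c) also hold under the sign constraints $y_i\alpha_i\ge0$. The SV solution and all modifications used above respect them.

The gap does not depend on patterns having different lengths in feature space.

**Proposition 9 (Gaussian kernel)** *Let $k(x,x')=\exp(-(x-x')^2)$ on $\mathbb R$, and take the hinge loss. For every large $m$ there is a distribution, with $f^*=h+1$ on its support and $\|h\|_{\mathcal H}\le5$, for which the left side of (9) is $\gtrsim m^{-1/3}$.*

**Proof** Use the masses and labels above with $\theta=0$ and $\epsilon=(20m)^{-1/3}$, so that $\sqrt{\mu/m}=2\epsilon^2$. Omit the $z_j$, and let $E_j$ be the event (13). Replace $u$ by the two patterns $0$ and $\epsilon$, each with the mass and label distribution of $u$. Put $r=1$ and $s_j=jT$.

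Spread the remaining mass uniformly over $m^3$ further multiples of $T$, with $P(y=1\mid x)=3/4$. These background patterns together play the role of the former pattern $0$. Adapt $\Omega$ accordingly, and require also that no background pattern occurs twice. This extra requirement fails with probability at most $1/m$. Below, $o(1)$ refers to $T\to\infty$ with $m$ fixed.

The functions $\sqrt{2^i/i!}\,x^i\exp(-x^2)$ are orthonormal in $\mathcal H$. Hence

$$h(x)=-\frac{2}{1-\epsilon}\,x(x-\epsilon)\exp(1-x^2)$$

has norm below $4$ for large $m$. It equals $f^*-1$ on the support up to $o(1)$. The Gram matrix of the support tends to an invertible limit, so a correction of norm $o(1)$ makes the equality exact.

If $C<\epsilon^2$, $E_j$ holds and $f(s_j)>-1$, then decreasing a coefficient at $s_j$ changes the objective at rate at most $C-2\epsilon^2+o(1)<0$. So $s_j$ is again misclassified on $E_j$.

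If $C\ge\epsilon^2$, comparison with $f=0$ gives $\|\alpha\|_1\le\epsilon^{-2}$. On $\Omega$, a background coefficient affects $R_{\rm emp}$ at rate at most $1/m+o(1)<C$, so it vanishes. The argument for the offset now gives $b=1+o(1)$.

Let $g=\alpha_0k(0,\cdot)+\alpha_\epsilon k(\epsilon,\cdot)+\alpha_rk(1,\cdot)$ collect the terms centred at $0$, $\epsilon$ and $1$. Deleting them cannot lower the objective, so

$$\frac{|g(0)|+|g(\epsilon)|}{500}+\epsilon^2|\alpha_\epsilon|\le2\delta\epsilon+o(1).\tag{15}$$

On $[0,1]^2$ the function $k_0(x,x')=k(x,x')-k(x,0)k(0,x')$ lies between two positive constant multiples of $xx'$. Moreover,

$$g(x)-g(0)k(0,x)=\alpha_\epsilon k_0(\epsilon,x)+\alpha_rk_0(1,x).$$

Setting $x=\epsilon$ and using (15) gives $|\alpha_r|\lesssim\delta$. Setting $x=1$ then gives $|g(1)|\lesssim\delta$. If $\delta$ is chosen as a small enough absolute constant, $r$ is misclassified. Fix $T$ large and conclude as before. ∎

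## 6 A Remark on Weight Decay

It was shown in [14] that $q$-convex combinations with $q>1$ form an unbounded class when the number of basis functions is unrestricted. With $m$ centres and a suitably scaled penalty, they attain the rates of Theorem 7(a). On the other hand, no even convex penalty on the individual coefficients improves on $B^2/\epsilon^3$.

**Proposition 10 (General coefficient penalties)** *Replace the penalty in (2) by $\sum_i\omega(\alpha_i)$.*

*(a) For every $q\ge1$, Theorem 7(a) holds with $9\epsilon$ in place of $8\epsilon$, for a suitable multiple $\omega(t)$ of $|t|^q$.*

*(b) For $p=1$ and $\theta=0$, Theorem 7(c) holds with the infimum taken over all minimizers for all even convex $\omega$ with $\omega(0)=0$.*

**Proof** For (a), keep $C=\epsilon^2/B^2$ and $\gamma=\epsilon/B^2$. Put $t_1=1/(2\gamma m)$ and $\omega(t)=Ct_1(|t|/t_1)^q$. The SV solution used in (12) has penalty at most $Ct_1m=\epsilon/2$. Also $\sum_i\omega(\alpha_i)\ge C\|\alpha\|_1-\epsilon/2$. So (12) holds with $2\epsilon$ in place of $\frac32\epsilon$, and the rest is unchanged.

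For (b), use the distribution from the proof of Theorem 7(c), in which now $\xi=1$ and $m\mu=\epsilon^{-2}/100$. Add to $E_j$ the requirement that $s_j$ occurs at least $m\mu/2$ times. For small $\epsilon_0$ this costs probability at most $c_*/4$. On $\Omega$ we still have $b=1$.

Suppose $r$ is classified correctly, so that $|\langle w,r\rangle|\ge1$. Comparison with deleting the coefficients at $u$ and $r$ gives

$$\frac{|\langle w,u\rangle|}{500}+\sum_{i:\,x_i=u}\omega(\alpha_i)\le2\delta\epsilon=\frac\epsilon{1000}.$$

By (14), $|\alpha_u|\ge B^2/(18\epsilon)$. By convexity the sum is at least $m\,\omega(\alpha_u/m)$. Using convexity once more,

$$\omega(t)\le\frac{\epsilon^2}{B^2}|t|\qquad\text{for }|t|\le t_0:=\frac{B^2}{18\epsilon m}.$$

On $E_j$, spread a total coefficient of $-2$ evenly over the copies of $s_j$, and put zero at $z_j$. For small $c_0$, each coefficient has modulus at most $400\epsilon^2\le t_0$. The patterns $s_j$ and $z_j$ then contribute at most $2n^+(s_j)/m+2\epsilon^2/B^2$ to the objective.

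Any choice with $f(s_j)\ge0$ contributes at least $(n^+(s_j)+n^-(s_j))/m$. This is larger, by (13) and $\sqrt{\mu/m}=\epsilon/(10n)>2\epsilon^2/B^2$. So either $r$ is misclassified, or every $s_j$ for which $E_j$ holds is misclassified. The conclusion follows as before. ∎

## 7 Discussion

The comparison raised in [14] depends on two effects. Expressing a weight vector of length $B$ through the training patterns costs an $\ell_1$ norm of order $B^2$ on separable data, and up to $B^2/\epsilon$ on noisy data. Positivity of the kernel makes the capacity linear in that norm. On separable data an LP machine therefore matches the SV bound up to a logarithm. On noisy data the extra factor $1/\epsilon$ is unavoidable, and Theorem 7 shows how much of it remains under eigenvalue decay and low noise.

These are worst-case statements relative to a ball in feature space, and the hard distributions depend on $m$. They do not exclude targets for which LP machines do better. The upper and lower bounds in Theorem 7 differ by logarithmic factors, which we have not optimized.
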